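\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,cite,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\Th}{\bm{\Theta}}
\newcommand{\tTh}{\tilde{\bm{\Theta}}}
\newcommand{\De}{\bm{\Delta}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\kmin}{k_{\min}}
\newcommand{\kmax}{k_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\par\smallskip\noindent\textbf{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\title{Precision Neural Networks: A Short Proof of the Estimation Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

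\begin{abstract}
Precision Neural Networks (PNNs) learn their graph through a graphical Lasso
step that is pulled toward a task-aware matrix. Cavallo, Rey, Marques and Isufi
bounded the error of this step by the graphical Lasso rate plus a task-dependent
term. Their proof compares objective values and imports three estimates,
including a second-order bound on the log-determinant. We prove the same theorem
from one observation: the objective cannot decrease when we move from its
minimizer toward the true precision. The corresponding derivative gives a
quadratic inequality for the error, and the only result we quote is the scalar
chi-square tail bound. The proof yields explicit constants, holds at all
iterations simultaneously, and needs no relation between dimension, sparsity and
sample size.
\end{abstract}

\section{Introduction}

The zeros of a Gaussian precision matrix mark the pairs of variables that are
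conditionally independent, which makes this matrix a natural graph for
processing data. Its standard sparse estimator is the graphical
Lasso~\cite{friedman}. With $T$ samples, $N$ variables and $S$ nonzero
off-diagonal entries, the Frobenius error of this estimator is of order
$\sqrt{(N+S)\log N/T}$~\cite{rothman}. Precision Neural Networks
(PNNs)~\cite{pnn} couple the graphical Lasso to a prediction task through a
quadratic penalty. Their main guarantee~\cite[Theorem~1]{pnn} says that the rate
survives the coupling, up to a term measuring how far the task-aware matrix is
from the truth.

The proof in~\cite{pnn} follows~\cite{rothman,navarro}. It splits a difference
of objective values into four terms, bounds three of them by results
from~\cite{navarro}, and determines a radius beyond which the sum is positive.
However, comparing values requires a bound on the Taylor remainder of the
log-determinant, and the coefficient of the bound used there depends on the
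error being estimated.

As an alternative, we differentiate the objective once, at the minimizer and in
the direction of the truth. The log-determinant then contributes an exact
squared norm, so there is no remainder to control and no radius to choose.
The ingredients are classical. Statistical error bounds from first-order
conditions appear in~\cite{loh} for regularized M-estimators, including the
graphical Lasso, and in~\cite{oymak} for proximal denoising. These are the
closest precedents for our method. Splitting the $\ell_1$ norm along the true
support is standard~\cite{rothman,negahban}. The formula for a difference of
inverses is applied to the graphical Lasso in~\cite{guillot}, and optimality
conditions give its leave-one-out stability in~\cite[Lemma~D.1]{lyu}. Reducing
sample covariances to chi-square variables by polarization follows~\cite{bickel},
and the use of nuclear--spectral duality follows~\cite{pnn}. What we add is a
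short, complete derivation of the PNN guarantee from these ideas.

Our contributions are the following.

\head{(C1)} We prove~\cite[Theorem~1]{pnn} from one directional derivative and
one scalar tail bound, without citing any lemma about precision estimation.

\head{(C2)} We obtain finite-sample constants that do not depend on the coupling
parameters. With no further work, we also get a bound that is linear in the
task-dependent error, and the variant stated in the extended
paper~\cite[Theorem~1]{jointpnn}.\footnote{We use~\cite{jointpnn} for its
statement only and have not examined its proof. Comparisons of proofs refer
to~\cite{pnn}.}

\head{(C3)} We verify that two conventions left implicit in the statement
of~\cite[Theorem~1]{pnn} cannot be dropped, so that writing them out does not
weaken the result.

\section{Task-Aware Precision Estimation}

We recall the part of the PNN training scheme that the theorem concerns.

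\head{Preliminaries.}
Let $\bx_1,\dots,\bx_T\in\mathbb{R}^N$, with $N\ge2$, be zero-mean observations
with covariance $\bC_0\succ0$. The true precision is $\Th_0=\bC_0^{-1}$ and the
sample covariance is $\bC=T^{-1}\sum_{n}\bx_n\bx_n^\top$. We write
$\ip{\cdot}{\cdot}$ for the trace inner product, and $\|\cdot\|_F$,
$\|\cdot\|_2$, $\|\cdot\|_*$, $\|\cdot\|_1$ for the Frobenius, spectral, nuclear
and entrywise $\ell_1$ norms. A set of indices in a subscript keeps those
entries and zeroes the rest, a bar denotes the complement, and $\mathcal{D}$ is
the diagonal.

\head{Precision update.}
At iteration $i$, the network supplies a task-aware matrix
$\tTh^{(i)}\in\mathbb{R}^{N\times N}$. Step~1 of the algorithm in~\cite{pnn},
with the indexing and the choice $\epsilon=0$ of the theorem there, computes
\begin{equation}\label{eq:update}
\Th^{(i)}=\argmin_{0\preceq\Th\preceq M\bI}\;
(1-\alpha)\Big(\tr(\bC\Th)-\log\det\Th+\lambda\|\Th_{\bar{\mathcal{D}}}\|_1\Big)
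+\frac{\gamma}{2}\|\Th-\tTh^{(i)}\|_F^2 .
\end{equation}
Here $M>0$ is a constant, $\alpha\in[0,1]$ and $\gamma\ge0$. We exclude only
$(\alpha,\gamma)=(1,0)$, where the objective vanishes. The minimizer exists by
compactness and lower semicontinuity, and it is unique by strict convexity. For
$\alpha<1$ it is invertible, because the objective is $+\infty$ at singular
matrices. For $\alpha=1$, every expression multiplied by $1-\alpha$ is omitted,
here and in the proof. We assume nothing about $\tTh^{(i)}$, which may be
nonsymmetric and may depend on the data in any way.

\head{Choice of parameters.}
The statement in~\cite{pnn} asks for $\lambda\asymp\sqrt{\log N/T}$, and its
proof takes the proportionality constant large enough to dominate the sampling
noise. That proof also compares the minimizer with $\Th_0$, which presupposes
$\|\Th_0\|_2\le M$. We state both conditions explicitly, as
does~\cite{jointpnn}.

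\section{Theoretical Analysis}

We first state the estimation bound and then discuss its assumptions.

\subsection{Estimation Error}

The next result is~\cite[Theorem~1]{pnn} with explicit constants and an explicit
probability.

\begin{theorem}\label{th:main}
Let $\bx_n\sim\mathcal{N}(\mathbf{0},\bC_0)$ be i.i.d., let the spectrum of
$\bC_0$ be contained in $[\kmin,\kmax]\subset(0,\infty)$, and let $\Th_0$ have
$S$ nonzero off-diagonal entries. Take $M\ge\|\Th_0\|_2$ and
$\lambda=\lambda_0\sqrt{\log N/T}$ with $\lambda_0\ge5\kmax$. For all $N\ge2$
and $T\ge1$, with probability at least $1-2/N$, every iteration
of~\eqref{eq:update} satisfies
\begin{equation}\label{eq:main}
\|\Th^{(i)}-\Th_0\|_F\le m_1\sqrt{\frac{(N+S)\log N}{T}}
+m_2\|\Th_0-\tTh^{(i)}\|_*^{1/2},
\end{equation}
where $m_1=2\lambda_0M/\kmin$ and $m_2=\sqrt{M}$.
\end{theorem}
\head{Proof.} See Appendix~\ref{app:main}.
\smallskip

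The event in Theorem~\ref{th:main} depends on the data only through $\bC$. It
therefore serves all task-aware matrices and all values of $\alpha$ and $\gamma$
at once, including schedules in which $\gamma$ changes with $i$. To state what
else the proof gives, set
\begin{equation}\label{eq:notation}
r_T=\sqrt{\frac{(N+S)\log N}{T}},\qquad
\mu=\frac{(1-\alpha)\kmin}{M},\qquad
w=\frac{\gamma}{\mu+\gamma}\in[0,1].
\end{equation}

\begin{corollary}\label{cor}
On the event of Theorem~\ref{th:main}, the constant $m_2$ can be replaced by
$\sqrt{wM}$, and
\begin{align}
\|\Th^{(i)}-\Th_0\|_F&\le m_1r_T+w\|\Th_0-\tTh^{(i)}\|_F,\label{eq:linear}\\
\|\Th^{(i)}-\Th_0\|_F&\le m_1r_T+\frac{M}{\kmin}\,\frac{\gamma}{1-\alpha}\,
\|\Th^{(i)}-\tTh^{(i)}\|_F\qquad(\alpha<1).\label{eq:residual}
\end{align}
\end{corollary}
\head{Proof.} See Appendix~\ref{app:cor}.
\smallskip

By~\eqref{eq:linear}, the graphical Lasso rate is preserved whenever
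$\tTh^{(i)}$ is within $\mathcal{O}(r_T)$ of $\Th_0$ in Frobenius norm. To draw
this conclusion from~\eqref{eq:main}, one needs distance $\mathcal{O}(r_T^2)$ in
nuclear norm. Bound~\eqref{eq:residual} is a finite-sample form
of~\cite[Theorem~1]{jointpnn}.

\subsection{Role of the Assumptions}

\head{Spectral constraint.}
The condition on $M$ cannot be removed. If $\bC_0=\tTh^{(i)}=\bI$ and $M<1$, the
left side of~\eqref{eq:main} is at least $(1-M)\sqrt N$, while the right side
tends to zero along $T=N^2$.

\head{Sparsity weight.}
The value $5\kmax$ is only a convenient way to make $\lambda$ dominate the
entries of $\bC-\bC_0$. Suppose that a smaller $\lambda_0$ already makes
$\lambda$ dominate the off-diagonal entries with probability tending to one,
which is the property used in~\cite{pnn}. Then the same proof applies with
$\lambda_0+5\kmax$ in place of $2\lambda_0$, both at the end of~\eqref{eq:t2}
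and in $m_1$, and~\eqref{eq:main} holds with probability tending to one. Some
lower bound on $\lambda_0$ is nevertheless necessary.

\begin{proposition}\label{prop}
Let $\bC_0=\tTh^{(i)}=\bI$ and $M=2$, with i.i.d.\ Gaussian observations. Fix
$\alpha<1$, $\gamma\ge0$ and $0<\lambda_0<\sqrt2$. There are sample sizes
$T=T(N)\to\infty$ for which $\|\Th^{(i)}-\Th_0\|_F/r_T\to\infty$ in probability
as $N\to\infty$.
\end{proposition}
\head{Proof.} See Appendix~\ref{app:prop}. This result is not used in the proof
of Theorem~\ref{th:main}.

\section{Conclusion}

We derived the PNN estimation bound from the sign of one directional derivative.
An exact identity replaces the Taylor analysis of the log-determinant, and the
resulting inequality gives the original theorem, its later variant and a bound
linear in the task-dependent error. As in~\cite{pnn}, the guarantee concerns the
exact minimizer of~\eqref{eq:update}. Inexact updates and the convergence of the
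full alternating scheme are left for future work.

\appendix

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

Drop the index $i$, recall~\eqref{eq:notation}, and put $\De=\Th-\Th_0$,
$\bE=\bC-\bC_0$ and $t=5\sqrt{\log N/T}$. Both $\Th$ and $\Th_0$ lie between $0$
and $M\bI$, so $\|\De\|_2\le M$. If $t\ge1$, then
$\|\De\|_F\le M\sqrt N\le5Mr_T\le m_1r_T$ and we are done. Assume $t<1$.

\head{Sampling noise.}
We use the bound $\mathbb{P}(|\chi^2_T/T-1|\ge t)\le2e^{-Tt^2/8}$, valid for
$0<t<1$~\cite[Example~2.11]{wainwright}. For fixed $\bu\ne\mathbf{0}$, the ratio
$\bu^\top\bC\bu/\bu^\top\bC_0\bu$ has the law of $\chi^2_T/T$, so
$|\bu^\top\bE\bu|\le t\,\bu^\top\bC_0\bu$ fails with probability at most
$2N^{-3}$. With probability at least $1-2/N$, it thus holds for all $N^2$
nonzero vectors $\bu_\pm=\ve_j\pm\ve_k$, $j\le k$, formed from the standard
basis. On this event,
\begin{equation}\label{eq:noise}
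|[\bE]_{jk}|=\tfrac14\big|\bu_+^\top\bE\bu_+-\bu_-^\top\bE\bu_-\big|
\le\tfrac t2\big([\bC_0]_{jj}+[\bC_0]_{kk}\big)\le t\kmax\le\lambda
\qquad\text{for all }j,k.
\end{equation}

\head{Optimality.}
Let $\cA$ be the support of $\Th_0$, which contains the diagonal and has $N+S$
elements. The segment $\Th-s\De$, $s\in[0,1]$, is feasible and starts at the
minimizer, so the right derivative of the objective at $s=0$ is nonnegative.
Outside $\cA$, the entries of the segment are $(1-s)[\De]_{jk}$, whose absolute
values have slope $-|[\De]_{jk}|$. On $\cA$, the slopes are at most
$|[\De]_{jk}|$. Writing $\bC=\bC_0+\bE$ in the derivative and rearranging gives
\begin{equation}\label{eq:opt}
(1-\alpha)\underbrace{\ip{\bC_0-\Th^{-1}}{\De}}_{\text{Term 1}}
\le(1-\alpha)\underbrace{\big(\lambda\|\De_{\cA}\|_1
-\lambda\|\De_{\bar{\cA}}\|_1-\ip{\bE}{\De}\big)}_{\text{Term 2}}
+\gamma\ip{\tTh-\Th}{\De}.
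\end{equation}

\head{Term 1.}
Since $\bC_0-\Th^{-1}=\bC_0\De\Th^{-1}$, with $\bC_0\succeq\kmin\bI$ and
$\Th^{-1}\succeq\bI/M$,
\begin{equation}\label{eq:t1}
\text{Term 1}=\|\bC_0^{1/2}\De\Th^{-1/2}\|_F^2\ge\frac{\kmin}{M}\|\De\|_F^2 .
\end{equation}

\head{Term 2.}
By~\eqref{eq:noise}, $|\ip{\bE}{\De}|\le\lambda\|\De\|_1$. The entries outside
$\cA$ cancel, and Cauchy--Schwarz gives
\begin{equation}\label{eq:t2}
\text{Term 2}\le2\lambda\|\De_{\cA}\|_1\le2\lambda\sqrt{N+S}\,\|\De\|_F
=2\lambda_0r_T\|\De\|_F .
\end{equation}

\head{Final bound.}
Inserting~\eqref{eq:t1} and~\eqref{eq:t2} into~\eqref{eq:opt} yields
\begin{equation}\label{eq:master}
\mu\|\De\|_F^2\le\mu\,m_1r_T\|\De\|_F+\gamma\ip{\tTh-\Th}{\De}.
\end{equation}
Substitute $\tTh-\Th=(\tTh-\Th_0)-\De$, move $\gamma\|\De\|_F^2$ to the left,
and divide by $\mu+\gamma>0$:
\begin{equation}\label{eq:quad}
\|\De\|_F^2\le(1-w)\,m_1r_T\|\De\|_F+w\ip{\tTh-\Th_0}{\De}.
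\end{equation}
The last inner product is at most
$\|\De\|_2\|\tTh-\Th_0\|_*\le M\|\tTh-\Th_0\|_*$. Since $0\le w\le1$, and
$x^2\le ax+b$ with $a,b\ge0$ implies $x\le a+\sqrt b$, we
obtain~\eqref{eq:main}. \hfill$\blacksquare$

\section{Proof of Corollary~\ref{cor}}\label{app:cor}

If $t\ge1$ or $\De=\mathbf{0}$, then $\|\De\|_F\le m_1r_T$ and all claims hold.
Otherwise, keeping the factor $w$ in the last step above gives the constant
$\sqrt{wM}$. Applying Cauchy--Schwarz in~\eqref{eq:quad} and dividing by
$\|\De\|_F$ gives~\eqref{eq:linear}. Applying it in~\eqref{eq:master} and
dividing by $\mu\|\De\|_F$ gives~\eqref{eq:residual}. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop}}\label{app:prop}

Keep the notation $\De,\bE$, put $\rho=\gamma/(1-\alpha)$, and let $K$ count the
pairs $j<k$ with $|[\bE]_{jk}|>\lambda+T^{-1/2}$.

\head{Lower bound on the error.}
If $\|\De\|_F\le1/2$, the spectrum of $\Th$ lies in $[1/2,3/2]$ and the
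constraints are inactive. Stationarity then gives
$|[\bE+\De\Th^{-1}+\rho\De]_{jk}|\le\lambda$ for $j\ne k$, whence
$\sqrt{K/T}\le\|\De\Th^{-1}+\rho\De\|_F\le(2+\rho)\|\De\|_F$. In every case,
therefore,
\begin{equation}\label{eq:lower}
\|\De\|_F\ge\min\Big\{\frac12,\ \frac{\sqrt{K/T}}{2+\rho}\Big\}.
\end{equation}

\head{Number of large entries.}
The products $[\bx_n]_j[\bx_n]_k$, $j<k$, are centered and uncorrelated, with
unit variance. For fixed $N$ and $T\to\infty$, the multivariate central limit
theorem shows that the variables $\sqrt T[\bE]_{jk}$, $j<k$, converge jointly to
independent standard normals. Hence $K$ converges in law to a binomial variable
with mean
\[
\binom N2\,\mathbb{P}\big(|g|>\lambda_0\sqrt{\log N}+1\big)
=N^{2-\lambda_0^2/2+o(1)},\qquad g\sim\mathcal{N}(0,1).
\]
Fix $1<\beta<2-\lambda_0^2/2$. By Chebyshev's inequality, this binomial variable
exceeds $N^\beta$ with probability tending to one as $N\to\infty$. Choose
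$T(N)\ge N^2$ so large that $\mathbb{P}(K>N^\beta)$ is within $1/N$ of its limit
in $T$. Since $S=0$, we have $r_T\to0$, and
$\sqrt{K/T}/r_T=\sqrt{K/(N\log N)}\to\infty$ in probability. Dividing
\eqref{eq:lower} by $r_T$ proves the claim. \hfill$\blacksquare$

\end{document}
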